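\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{center}
{\LARGE\bfseries Refundable Deposits without Observed Actions:\\ Limit Payoffs of Mediated Finite-Horizon Games\\ under a Slater Condition\par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Refundable deposits restore cooperation in finitely repeated games when an intermediary observes every action. We determine what they achieve when actions are seen only through noisy, possibly private, signals. The intermediary need not observe any action. It exchanges private messages with the players and calls for deposits, which are voluntary, privately paid, and never transferred between players. Under a Slater condition on undetectable deviations, the attainable sequential equilibrium payoffs converge to an explicit polytope as the horizon grows and the players become patient, provided that this polytope has an interior. It consists of the payoffs that lie above the correlated minmax and below the payoff of some correlated play from which no undetectable deviation is profitable. Nash equilibrium gives the same limit. The signals need satisfy no rank, full-support or independence assumption, and the stake required for an interior target does not grow with the horizon. The result also covers communicating stochastic games with observed states and state-independent minmax values. Examples show that deposits can outperform the infinitely repeated game, and that the Slater condition cannot be dropped.
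\end{abstract}

\noindent\textbf{Keywords:} Game theory; Repeated games; Private monitoring; Stochastic games; Mechanism design

\section{Introduction}

Repetition supports cooperation when there is a future in which to punish and evidence on which to base the punishment. With an infinite horizon and public signals that statistically identify the deviator, the folk theorem holds \citep{FLM}. If the signals do not identify the deviator, public equilibria may remain inefficient however patient the players are \citep{RMM}. If the horizon is finite, cooperation may unravel from the last period, and the known folk theorems need several stage-game equilibria to stop this \citep{BK,HR}.

\citet{source} address the second difficulty with refundable deposits. Players voluntarily leave money with an intermediary, who keeps the stake of the first deviator and refunds the others. This yields a Nash-threat folk theorem in finite time. It requires, however, an intermediary who sees every action. The authors name imperfect public or private monitoring as the first open direction, and they conjecture an extension to stochastic games.

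Noise changes the problem. Deposits must now be forfeited by innocent players. Moreover, a self-funded account can absorb bad luck but cannot pay for an unlimited run of good luck, and a player who knows that the full refund is secure stops responding to it. Finally, some deviations may leave no statistical trace. Deposits obviously cannot deter these. The question is whether the first two effects cost anything further.

We show that, under a Slater condition, they do not. We let the intermediary send private recommendations, collect reports and make private calls for deposits. For patient players and long horizons, the payoffs attainable in exact sequential equilibrium then converge to
\[
\big\{v:\ \text{correlated minmax}\ \le\ v\ \le\ \text{payoff of a play with no profitable undetectable deviation}\big\},
\]
provided that this polytope has an interior. No deposit mechanism does better in the limit. For each interior target, calls and refunds are bounded independently of the horizon and of the discount factor. The Slater condition asks for one distribution of actions at which undetectable disobedience is strictly unprofitable. It is vacuous when all disobedience can be detected, and it is our only assumption on what the signals reveal about actions. We prove the result for communicating stochastic games with observed states and state-independent minmax values, a class that contains all repeated games.

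The main step concerns a player who has been so lucky that the account can pay no more. We pay this player in kind, by secretly shifting the recommendations in the player's favour. The others must not come to suspect the shift, since their undetectable deviations are held in check only by their beliefs. We choose the shift by maximising the player's payoff less a relative entropy. The first-order condition supplies a charge, proportional to a log-likelihood ratio, that makes the shift incentive compatible. The same charge ensures that any observation pointing to the shift also reduces the debt that caused it. The shift therefore remains exponentially unlikely after \emph{every} history of the other players.

The constraint on undetectable deviations is due to \citet{Lehrer} and \citet{RT}, who characterise correlated and communication equilibrium payoffs of undiscounted infinitely repeated games. There, a gain that vanishes on average does not count. Here every gain counts, including one in the last period. For discounted infinitely repeated games, \citet{Compte}, \citet{KM}, \citet{Aoyagi} and \citet{Rahman14} prove folk theorems with communication under detectability conditions, and \citet{Tomala} characterises a recursive class of communication equilibria. \citet{Li} and \citet{CZ16} relax detectability, the latter with side payments and observed own payoffs. \citet{HSTV} treat stochastic games with public monitoring. \citet{Sugaya} announces a characterisation for infinitely repeated discounted games with correlation, cheap talk and general monitoring. We know that work only from its announcement. It concerns a different set: Section~\ref{ex:anon} shows that deposits attain payoffs that no equilibrium of the infinitely repeated game attains, mediated or not.

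The closest antecedent for a finite horizon is \citet{CZ23}. Building on \citet{AMP}, they determine the total loss from enforcing a fixed stage-game outcome over many periods, using a contract with side payments between players. The first case of our Proposition~\ref{prop:blocks} adapts their idea of charging one player for another's unusually good record. With side payments only the sum of the accounts matters. With deposits each account must be funded separately, by voluntary and bounded payments. Section~\ref{ex:seller} shows that repeating a fixed outcome is then not enough.

Section~\ref{sec:model} sets out the model and proves the upper bound. Section~\ref{sec:main} proves that the bound is attained. Section~\ref{sec:examples} gives four examples, and Section~\ref{sec:conclusion} concludes.

\section{Environment and mechanism}\label{sec:model}

\subsection{The stage-game}

There are players $N=\{1,\dots,n\}$, with $n\ge2$, and an intermediary, indexed by $0$. The set of states $\Omega$, the action sets $A^i$ and the signal sets $S^0,\dots,S^n$ are finite. Put $A=\prod_{i\in N}A^i$ and $S=\prod_{k=0}^nS^k$. If $a\in A$ is played in state $\omega$, player $i$ has expected payoff $r^i(\omega,a)$, and a signal profile $s\in S$ is drawn from $q(\cdot\mid\omega,a)$. Player $i$ observes $a^i$ and $s^i$, and the intermediary observes $s^0$. The notation $s^{-i}$ includes $s^0$.

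States are public: the initial state is known, and each of the $n+1$ signals reveals the next state $\omega'$. We write $q(\omega'\mid\omega,a)$ for the transition probability. A repeated game is the case $|\Omega|=1$. In that case $S^0$ may be a singleton, so that the intermediary observes nothing.

\subsection{The augmented finite-horizon game}

Each period $t=1,\dots,T$ has four steps.
\begin{enumerate}
\item The intermediary sends each player a private message.
\item The players choose actions, and signals are drawn.
\item Each player sends the intermediary a private report.
\item The intermediary privately calls for a deposit $d^i_t\ge0$. Player $i$ pays ($p^i_t=1$) or refuses ($p^i_t=0$), unseen by the other players. A call of zero counts as paid.
\end{enumerate}
After period $T$, player $i$ receives a refund $w^i$ with
\begin{equation}\label{eq:self}
0\le w^i\le\sum_{t=1}^Tp^i_td^i_t .
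\end{equation}
A \emph{deposit mechanism} consists of finite sets of messages and reports, and a rule that determines messages, calls and refunds from what the intermediary has seen. The intermediary commits to the rule, which may use finite lotteries. For $\delta\in(0,1]$ put $\Gamma_T=\sum_{t=1}^T\delta^t$. Player $i$'s payoff is
\[
U^i=\frac1{\Gamma_T}\,\E\Big[\sum_{t=1}^T\delta^t\big(r^i(\omega_t,a_t)-p^i_td^i_t\big)+\delta^Tw^i\Big].
\]
As in \citet{source}, deposits are voluntary, earn no interest and satisfy \eqref{eq:self}. Our intermediary may see less than theirs, but it does more: it communicates, and its calls depend on the history. Public payments are treated in Corollary~\ref{cor:public}.

\subsection{The benchmark}

A \emph{deviation} $\sigma$ of player $i$ assigns to each intended action $a^i$ a lottery over pairs $(b,\varphi)$, where $b\in A^i$ and $\varphi:S^i\to S^i$. The player plays $b$ and then behaves as if the action had been $a^i$ and the signal $\varphi(s^i)$. When $a$ is intended, let $r^i_\sigma(\omega,a)$ be the resulting expected payoff, and let $q_\sigma(\cdot\mid\omega,a)$ be the law of $(\varphi(s^i),s^{-i})$. The deviation is \emph{undetectable at $\omega$} if $q_\sigma(\cdot\mid\omega,a)=q(\cdot\mid\omega,a)$ for all $a$. It is \emph{disobedient} if, for some $a^i$, it selects $b\ne a^i$ with positive probability.

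Let $\cM$ be the set of $\xi\in\Delta(\Omega\times A)$ such that
\begin{align}
\sum_a\xi(\omega',a)&=\sum_{\omega,a}\xi(\omega,a)\,q(\omega'\mid\omega,a)&&\text{for all }\omega',\label{eq:inv}\\
\sum_a\xi(\omega,a)\big(r^i_\sigma-r^i\big)(\omega,a)&\le0&&\text{for all $i$, $\omega$ and $\sigma$ undetectable at $\omega$.}\label{eq:und}
\end{align}
The undetectable deviations form a polytope, and it suffices to impose \eqref{eq:und} at its vertices. Hence $\cM$ is a polytope. Write $r(\xi)$ for the expected payoff vector under $\xi$.

For $\beta<1$, the correlated minmax value $V^i_\beta$ is the solution of the equation of \citet{Shapley},
\[
V^i_\beta(\omega)=\min_{\alpha\in\Delta(A^{-i})}\max_{a^i}\ \E\big[r^i(\omega,a)+\beta V^i_\beta(\omega')\big].
\]
We use three assumptions.
\begin{itemize}
\item[(A1)] The game is communicating: every state can be reached from every other, with positive probability, under some sequence of action profiles.
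\item[(A2)] As $\beta\to1$, $(1-\beta)V^i_\beta(\omega)$ converges to a number $m^i$ that does not depend on $\omega$.
\item[(A3)] (Slater condition.) For each $\omega$ there is $\mu^\circ_\omega\in\Delta(A)$ with $\sum_a\mu^\circ_\omega(a)(r^i_\sigma-r^i)(\omega,a)<0$ for every $i$ and every disobedient $\sigma$ that is undetectable at $\omega$.
\end{itemize}
Assumptions (A1) and (A2) are of the kind used by \citet{Dutta} and hold in every repeated game. Without any monitoring, (A3) says that the game is elementary in the sense of \citet{Myerson}. With monitoring, it restricts only the deviations that leave no trace. It does not require that one player's deviation can be told from another's.

The benchmark is the polytope
\[
\cV=\{v\in\mathbb R^n:\ m\le v\le r(\xi)\text{ for some }\xi\in\cM\}.
\]
Its interior $\cV^\circ$ is obtained by making both inequalities strict in every coordinate.

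\subsection{Which payoffs are out of reach?}

Summation by parts shows that, for any $g:\Omega\to\mathbb R$ and any sequence of states,
\begin{equation}\label{eq:abel}
\Big|\sum_{t=1}^T\delta^t\big(g(\omega_{t+1})-g(\omega_t)\big)\Big|\le2\|g\|_\infty .
\end{equation}

\begin{lemma}\label{lem:minmax}
Assume (A2) and let $\varepsilon>0$. There is $C_0\ge0$ such that, for all $i$, $\delta$, $T$ and initial states, stationary correlated play $(\alpha^{-i}_\omega)_\omega$ by the others holds $\E\sum_{t\le T}\delta^tr^i(\omega_t,a_t)$ to at most $(m^i+\varepsilon)\Gamma_T+C_0$, and player $i$ can guarantee at least $(m^i-\varepsilon)\Gamma_T-C_0$.
\end{lemma}

\begin{proof}
Take $\beta$ with $|(1-\beta)V^i_\beta-m^i|\le\varepsilon$ and put $g=\beta V^i_\beta$. In state $\omega$, the one-shot zero-sum game with payoff $r^i+g(\omega')-g(\omega)$ has value $(1-\beta)V^i_\beta(\omega)$. Use its optimal strategies in every period and apply \eqref{eq:abel}.
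\end{proof}

\begin{proposition}\label{prop:upper}
Assume (A2) and let $\varepsilon>0$. If $\Gamma_T$ is large enough, every Nash equilibrium payoff of every deposit mechanism lies within $\varepsilon$ of $\cV$.
\end{proposition}

\begin{proof}
Given an equilibrium with payoff $U$, put $\xi(\omega,a)=\Gamma_T^{-1}\sum_t\delta^t\Pr(\omega_t=\omega,a_t=a)$. By \eqref{eq:self}, $U\le r(\xi)$. By \eqref{eq:abel} applied to indicator functions, \eqref{eq:inv} holds up to an error $2/\Gamma_T$.

Let $\sigma$ be undetectable at $\omega$. Player $i$ can apply $\sigma$ whenever the state is $\omega$, and feed the intended action and the altered signal into the equilibrium strategy. By induction on $t$, the joint law of this fictitious history and of everyone else's history is the equilibrium law. Payments and refunds therefore have the same law as before, and the gain from the deviation is the left-hand side of \eqref{eq:und}. So \eqref{eq:und} holds exactly.

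A player can refuse all calls. Equilibrium payoffs are therefore bounded, and by Lemma~\ref{lem:minmax} each of their limit points as $\Gamma_T\to\infty$ is at least $m$. Along a subsequence on which $\xi$ converges too, the limit of $\xi$ is in $\cM$. Thus every limit point lies in $\cV$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $v\in\cV^\circ$. There are $B<\infty$, $\underline\delta<1$ and $T^*$ with the following property. For every $\delta\in[\underline\delta,1]$ and $T\ge T^*$ there is a deposit mechanism, in which no call and no refund exceeds $B$, that has a sequential equilibrium with $|U^i-v^i|\le B/\Gamma_T$ for all $i$.
\end{theorem}

In the mechanism, messages are recommended actions and reports are signals. A player who obeys and reports truthfully is called \emph{honest}. We first construct one-period scores that make honesty optimal. We then combine them into blocks of periods in which a chosen weighted sum of the players' credits cannot grow much. Finally we alternate between blocks so that all accounts stay bounded.

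\subsection{Scores that the other players cannot predict}

We begin with three reductions. First, (A3) amounts to finitely many strict inequalities, one for each disobedient vertex, so we may give each $\mu^\circ_\omega$ full support. By (A1), $\mu^\circ$ then induces an element of $\cM$ with full support. Mixing in a little of this element, we obtain $\xi\in\cM$ with full support such that $u:=r(\xi)$ exceeds $v$ in every coordinate and \eqref{eq:und} is strict for disobedient deviations. Put $\mu_\omega=\xi(\cdot\mid\omega)$, and fix $\varepsilon>0$ with
\begin{equation}\label{eq:eps}
m^i+2\varepsilon\le v^i\le u^i-4\varepsilon\qquad\text{for all }i.
\end{equation}

Second, the chain induced by $\mu$ is irreducible and has average payoff $u$. Its Poisson equation gives functions $h^i:\Omega\to\mathbb R$ such that the \emph{adjusted payoff}
\[
R^i_t=r^i(\omega_t,a_t)-u^i+h^i(\omega_{t+1})-h^i(\omega_t)
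\]
has mean zero in every state when $a_t\sim\mu_{\omega_t}$. Write $R^i(\omega,a)$ for its mean given $(\omega,a)$. An undetectable deviation does not affect the transition, so it changes $R^i$ and $r^i$ by the same expected amount.

Third, put $y^i=(a^{-i},s^{-i})$. This contains everything that the other players observe in a period, and it determines the next state. Let $P^i_\omega$ be its law under $\mu_\omega$. Call $s^i$ \emph{possible} at $(\omega,a^i)$ if the function $y^i\mapsto q(s\mid\omega,a)$ is not identically zero. We may assume that distinct possible signals have non-proportional functions. Otherwise, group proportional signals into classes and ask only for the class. Given the class, the exact signal is a private random draw that carries no information. An undetectable deviation with classes yields one with signals, using the same actions, by redrawing within the reported class. Hence \eqref{eq:und} remains strict for disobedient deviations.

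\begin{lemma}\label{lem:scores}
There are $\gamma>0$ and scores $\tau^i(\omega,a,s)$, depending on the recommended actions and the reported signals, with the following properties. Suppose that $a\sim\mu_\omega$, that the others are honest, and that player $i$ receives $R^i+\tau^i$.
\begin{enumerate}
\item[(i)] Given any recommendation, disobeying loses at least $\gamma$ in expectation relative to honesty, whatever is then reported. After obeying and observing any possible signal, a false report loses at least $\gamma$.
\item[(ii)] If player $i$ is honest, then $\E[\tau^i\mid y^i]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$ and $\omega$, and drop them from the notation. The first step is the duality between detection and enforcement, as in \citet{Rahman12}. By checking vertices, we find $\gamma'>0$ such that every undetectable deviation loses at least $\gamma'$ times its probability of disobeying under $\mu$. Consider the linear inequalities in $\tau$, one for each $(a^i,b,\varphi)$,
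\[
\E[R+\tau\mid a^i;\,b,\varphi]-\E[R+\tau\mid a^i;\,\text{honest}]\le-\gamma'\,\one\{b\ne a^i\}.
\]
Suppose they have no solution. Farkas' lemma gives a non-negative combination of them in which $\tau$ cancels and the resulting inequality is false. After scaling, and adding weight to the honest pair, the multipliers have the form $\mu(a^i)\sigma(b,\varphi\mid a^i)$ for a deviation $\sigma$. Cancellation says that $\mu(a)(q_\sigma-q)(s\mid a)=0$ for all $a$ and $s$, so $\sigma$ is undetectable. This contradicts the choice of $\gamma'$. Hence a solution $\tau$ exists.

Taking $b=a^i$ shows that truthful reports are weakly optimal. To make them strictly optimal, let $f_{a^i,s^i}$ be the conditional law of $y^i$ given $(a^i,s^i)$, and let it be zero if $s^i$ is not possible. Add to $\tau$ a small positive multiple of $2f_{a^i,s^i}(y^i)-\|f_{a^i,s^i}\|_2^2$. Reporting $\hat s^i\ne s^i$ lowers the mean of this expression by $\|f_{a^i,s^i}-f_{a^i,\hat s^i}\|_2^2>0$. This gives (i).

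For (ii), project $y\mapsto\E[\tau\mid y]$ in $L^2(P)$ onto the span of the functions $y\mapsto\Pr(a\mid y)$, $a\in A$:
\[
\E[\tau\mid y]=\sum_ak(a)\Pr(a\mid y)+\psi(y),
\]
where $\psi$ is orthogonal to that span and is zero off the support of $P$. Since $\mu$ has full support, orthogonality means that $\psi$ has mean zero under \emph{every} action profile. Replace $\tau$ by $\tau-k(a)-\psi(y)$, which satisfies (ii). The term $k(a)$ depends only on recommendations. The term $\psi(y)$ does not involve player $i$'s report and has mean zero whatever player $i$ plays. So (i) is unaffected.
\end{proof}

In this one-period problem, honesty has expected payoff zero and no strategy has more. Fix $c\ge\gamma$ that bounds all $|\tau^i|$ and all realisations of $|R^i_t|$.

\subsection{Blocks}

A \emph{block} of length $L$ is a procedure that, from any initial state, issues recommendations for $L$ periods, possibly with the help of secret coin tosses. It then computes a vector of credits $D\in\mathbb R^n$ from its \emph{record}: the initial state, its own draws and signals, and the reports. The credits, but not the recommendations, may depend on $\delta$, and they do so continuously. We require two properties for all $\delta\le1$ close enough to $1$.
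\begin{itemize}
\item[(B1)] If the others are honest, honesty maximises the expectation of $\sum_{t=1}^L\delta^tR^i_t+D^i$ at every information set of player $i$ reached under honest play. Under honest play this quantity has mean zero from every initial state.
\item[(B2)] There is an outcome of the coins, of positive probability, on which every period's recommendations are drawn from $\mu_{\omega_t}$, whatever has happened.
\end{itemize}
Since $\mu$ has full support, (B2) implies that anything an honest player can observe within a block has positive probability when everybody is honest.

The next lemma says that strict incentives survive charges that are always expected to be rare.

\begin{lemma}\label{lem:rare}
Suppose that each of $L$ periods is designated \emph{regular} or \emph{special} before its recommendations are drawn, and that in regular periods they are a fresh draw from $\mu_{\omega_t}$. Suppose that the others are honest and player $j$ receives $\sum_t\delta^t\pi_t-F$, where $F\ge0$ and
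\[
\pi_t=R^j_t+\tau^j_t\ \text{ in regular periods},\qquad \pi_t=R^j_t-c\ \text{ in special periods}.
\]
Let $Q_t$ be the number of special periods among $t,\dots,L$. Assume that $\delta^L\ge1/2$, and that under honest play $\E[F+2cQ_t\mid H]\le\gamma/4$ for every $t$ and every information set $H$ of player $j$ reached in period $t$. Then honesty is optimal at all these information sets.
\end{lemma}

\begin{proof}
By conditioning on the first deviation, it suffices to consider a strategy that deviates at $H$ itself. In each later period, $\pi$ has conditional mean at most zero under any strategy. Under honesty it has conditional mean zero if the period is regular, and is at least $-2c$ otherwise. In period $t$ the deviation loses at least $\gamma$ if the period is regular, and gains at most $2c$ otherwise. As $c\ge\gamma$, period $t$ is regular with conditional probability at least $1/2$. Since $F\ge0$, the total gain is at most $-\delta^t\gamma/2+\E[F+2cQ_t\mid H]\le0$.
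\end{proof}

\begin{proposition}\label{prop:blocks}
For every $\lambda\in\Delta(N)$ there is $C_\lambda>0$ such that, for all large $L$, some block of length $L$ satisfies
\[
\|D\|_\infty\le C_\lambda L\qquad\text{and}\qquad\lambda\cdot D\le2\varepsilon L
\]
at $\delta=1$, for every record.
\end{proposition}

\begin{proof}
\emph{Case 1: $\lambda$ has at least two positive coordinates.} All periods are regular, so (B2) holds. For each $i$ choose $j(i)\ne i$ with $\lambda^{j(i)}>0$, and put
\[
Z^i=\sum_{t=1}^L\tau^i_t,\qquad F^j=\sum_{i:\,j(i)=j}\frac{\lambda^i}{\lambda^j}\,(Z^i-\varepsilon L)^+,\qquad D^j=\sum_{t=1}^L\delta^t\tau^j_t-F^j+\E[F^j\mid\omega_1],
\]
where the expectation is under honest play. Under honest play and given $y^i_1,\dots,y^i_L$, the scores $\tau^i_t$ are independent, and they have mean zero by Lemma~\ref{lem:scores}(ii). By Hoeffding's inequality, $Z^i>\varepsilon L$ has conditional probability at most $\exp(-\varepsilon^2L/(2c^2))$. The information of any $j\ne i$ is a function of $y^i_1,\dots,y^i_L$. Hence $\E[F^j\mid H]\to0$ as $L\to\infty$, uniformly in $H$, and Lemma~\ref{lem:rare} gives (B1). At $\delta=1$ we have $\|D\|_\infty=O(L)$ and
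\[
\lambda\cdot D=\sum_i\lambda^i\min\{Z^i,\varepsilon L\}+o(1)\le2\varepsilon L .
\]

\emph{Case 2: $\lambda$ puts all its weight on player $i$.} Write $y$ and $P_\omega$ for $y^i$ and $P^i_\omega$, and let $\underline p$ be the least positive value of $P_\omega(y)$. As $\mu_\omega$ has full support, the support of $P_\omega$ contains that of $y$ under any action profile. Fix
\[
\underline\kappa=\frac{\varepsilon}{2c^2},\qquad \bar\kappa>\underline\kappa\ \text{ with }\ e^{-\bar\kappa\varepsilon}\le\underline p,\qquad \theta=\frac{2\bar\kappa}{\varepsilon}.
\]
The intermediary keeps a secret ledger, with $X_0=0$ and $X_t=X_{t-1}+z_t$. In period $t$ and state $\omega$ it computes $\kappa=\kappa_t:=\theta X_{t-1}^+/L$ and uses one of three modes.
\begin{enumerate}
\item[(a)] If $\kappa\le\underline\kappa$, the period is regular and $z_t=\tau^i_t+\zeta_t-\varepsilon$, where $\zeta_t=\pm c$ is a secret fair coin.
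\item[(b)] If $\underline\kappa<\kappa\le\bar\kappa$, the period is special. Recommendations are drawn from a maximiser $\nu$ of
\begin{equation}\label{eq:KL}
J=\max_{\nu\in\Delta(A)}\Big\{\sum_a\nu(a)R^i(\omega,a)-\frac1\kappa\sum_yP_{\omega,\nu}(y)\log\frac{P_{\omega,\nu}(y)}{P_\omega(y)}\Big\},
\end{equation}
where $P_{\omega,\nu}$ is the law of $y$ under $\nu$. The increment is
\[
z_t=-\frac1\kappa\log\frac{P_{\omega,\nu}(y_t)}{P_\omega(y_t)}-J-\varepsilon .
\]
If the recorded $y_t$ is outside the support of $P_\omega$, put $z_t=0$.
\item[(c)] If $\kappa>\bar\kappa$, the period is special. A profile $a^*$ that maximises $R^i(\omega,\cdot)$ is recommended, and $z_t=-R^i(\omega,a^*)-\varepsilon$.
\end{enumerate}
Comparison with $\mu_\omega$ shows that $J\ge0$ and $R^i(\omega,a^*)\ge0$. The credits are
\[
D^i=\sum_t\delta^t(z_t+\varepsilon),\qquad D^j=\sum_{t\text{ regular}}\delta^t\tau^j_t-\sum_{t\text{ special}}\delta^tc+k^j\quad(j\ne i),
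\]
where $k^j$ depends only on $\omega_1$ and $\delta$ and makes the mean in (B1) zero. If all coins are negative, the ledger never becomes positive, so (B2) holds.

\emph{Bounds.} A maximiser in \eqref{eq:KL} has $P_{\omega,\nu}>0$ on the support of $P_\omega$. Otherwise the objective would have derivative $+\infty$ in the direction of $\mu_\omega$. The pairs $(\kappa,\nu)$ with $\kappa\in[\underline\kappa,\bar\kappa]$ and $\nu$ a maximiser form a compact set. Hence $|z_t|\le\bar z$ for a constant $\bar z$ independent of $L$, and $\|D\|_\infty=O(L)$. The ledger falls in mode (c), so on every record $X_L\le\bar\kappa L/\theta+\bar z=\varepsilon L/2+\bar z$. At $\delta=1$ this gives $D^i=X_L+\varepsilon L\le2\varepsilon L$ for large $L$.

\emph{Incentives of player $i$.} The first-order condition for \eqref{eq:KL} is
\[
R^i(\omega,a)-\frac1\kappa\,\E\Big[\log\frac{P_{\omega,\nu}(y)}{P_\omega(y)}\;\Big|\;\omega,a\Big]\le J\qquad\text{for all }a,
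\]
with equality on the support of $\nu$. Thus obedience maximises the mean of $R^i_t+z_t+\varepsilon$ in mode (b), and the maximum is zero. The same is immediate in mode (c). Player $i$'s report is not used in either mode. In mode (a), Lemma~\ref{lem:scores} gives the same conclusion for honesty. The value of each period is therefore zero whatever the past, and honesty attains it. This proves (B1) for player $i$.

\emph{Incentives of the others.} We show that special periods remain unlikely whatever the others observe. Under honest play, for every $y$ in the support of $P_{\omega_t}$,
\begin{equation}\label{eq:key}
\E\big[e^{\kappa_tz_t}\,\one\{y_t=y\}\;\big|\;\text{the entire past}\big]\le P_{\omega_t}(y).
\end{equation}
In mode (a), $\tau^i_t+\zeta_t$ lies in $[-2c,2c]$ and has mean zero given $y_t$. Hoeffding's lemma bounds the left-hand side by $P_\omega(y)\exp(2c^2\kappa^2-\varepsilon\kappa)\le P_\omega(y)$. In mode (b), the left-hand side equals $P_\omega(y)e^{-\kappa(J+\varepsilon)}$. In mode (c), it is at most $e^{-\bar\kappa\varepsilon}\le\underline p$.

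Fix the initial state and any sequence $\bar y_1,\dots,\bar y_L$, with associated states $\bar\omega_t$, such that all $P_{\bar\omega_t}(\bar y_t)>0$. For a random variable $\Psi$ define
\[
\langle\Psi\rangle_t=\frac{\E\big[\Psi\,\one\{y_1=\bar y_1,\dots,y_t=\bar y_t\}\big]}{\prod_{k\le t}P_{\bar\omega_k}(\bar y_k)} .
\]
Let $\Phi(X)=\exp\big(\theta(X^+)^2/(2L)\big)$. Since $((X+z)^+)^2\le(X^++z)^2$, we have
\[
\Phi(X_t)\le\Phi(X_{t-1})\,e^{\kappa_tz_t}\,e^{\theta\bar z^2/(2L)} .
\]
By \eqref{eq:key} and induction, $\langle\Phi(X_t)\rangle_t\le e^{\theta\bar z^2/2}$ for all $t\le L$. Let $I_t$ be the indicator that period $t$ is special. If $I_t=1$, then $\Phi(X_{t-1})\ge\exp(\underline\kappa^2L/(2\theta))$. Therefore
\[
\langle I_t\rangle_{t-1}\le\eta_L:=\exp\Big(\frac{\theta\bar z^2}2-\frac{\underline\kappa^2L}{2\theta}\Big),\qquad\text{and so}\qquad\langle I_t\rangle_t\le\frac{\eta_L}{\underline p}.
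\]
In a regular period $y_t$ has law $P_{\omega_t}$, so $\langle1\rangle_t\ge\langle1\rangle_{t-1}-\eta_L$. Hence $\langle1\rangle_t\ge1-L\eta_L\ge1/2$ for large $L$. Dividing, we obtain
\[
\Pr(I_t=1\mid y_1,\dots,y_t)\le2\eta_L/\underline p
\]
for every $t$ and every sequence. The period-$t$ information of any $j\ne i$ is a function of $y_1,\dots,y_t$. By iterated expectations, $\E[Q_t\mid H]\le2L\eta_L/\underline p$, which tends to zero. Lemma~\ref{lem:rare} with $F=0$ gives (B1) for player $j$.
\end{proof}

\subsection{The deposit accounts}

We now combine the blocks. Treating one direction at a time follows \citet{FL}, and the rule for choosing the direction is that of \citet{Blackwell}. Using refusable payments as a collective sanction follows the literature on money burning \citep{GK}. Concealing a punishment behind full-support recommendations follows \citet{SW}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
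\emph{Choice of blocks.} For a block with credits $D$, put
\[
\hat D=D+\sum_{t=1}^L\delta^t\big(v-u+h(\omega_{t+1})-h(\omega_t)\big),
\]
so that
\begin{equation}\label{eq:hat}
\sum_{t=1}^L\delta^t\big(r(\omega_t,a_t)-v\big)+\hat D=\sum_{t=1}^L\delta^tR_t+D .
\end{equation}
Finitely many of the sets $\{\lambda':\|\lambda'-\lambda\|_1<\varepsilon/C_\lambda\}$ cover $\Delta(N)$. They do not depend on $L$, so the corresponding blocks can be given a common large length $L$. For each $\lambda'\in\Delta(N)$, one of these blocks has $\lambda'\cdot D\le3\varepsilon L$ at $\delta=1$. By \eqref{eq:abel} and \eqref{eq:eps}, if $L$ is large enough this block satisfies
\begin{equation}\label{eq:drift}
\lambda'\cdot\hat D\le-2\qquad\text{at $\delta=1$, for every record.}
\end{equation}
Fix such an $L$. Let $K$ be one plus the largest value of $\|\hat D\|_2$ at $\delta=1$, over all these blocks and records. With $C_0$ from Lemma~\ref{lem:minmax}, put $W=C_0+K$ and $B_0=W+K^2+K$.

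\emph{The mechanism.} Write $T=T_0+kL$ with $1\le T_0\le L$ and $k\ge1$. The intermediary is inactive until the end of period $T_0$. It then calls for $B_0$ from each player and opens an account with balance $x^i=W$. The remaining periods are divided into blocks.

At the start of a block let $e=x-W\one$, which will be non-negative. The intermediary runs a block that satisfies \eqref{eq:drift} for $\lambda'=e/\|e\|_1$, or any of the blocks if $e=0$. At its end the balances become
\[
x'=\delta^{-L}(x+\hat D).
\]
If another block follows, the intermediary calls for $(W-x'^i)^+$ and sets the balance to $\max\{W,x'^i\}$. After the last block it refunds $x'^i$ to each player who has never refused, and nothing to the others.

Suppose that someone refuses, and let $i$ be the first to do so, with ties broken by index. From then on the coins are set to the outcome in (B2). The others' recommendations are drawn from the punishment $\alpha^{-i}_{\omega_t}$ of Lemma~\ref{lem:minmax}, and player $i$ is recommended a fixed action. Balances and calls are still computed by the formulas above, as though all calls had been paid.

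\emph{The balances are bounded.} Take $\delta$ so close to $1$ that (B1) holds, and that $x'-x$ is within Euclidean distance $1$ of the value of $\hat D$ at $\delta=1$ whenever $\|e\|_2\le K^2$. For such $e$ we have $\|x'-x\|_2\le K$ and, by \eqref{eq:drift}, $e\cdot(x'-x)\le-\|e\|_2$. The next value of $e$ is $(e+x'-x)^+$, whose squared norm is at most
\[
\|e\|_2^2-2\|e\|_2+K^2\le K^4 .
\]
By induction, $\|e\|_2\le K^2$ on every history. Hence $C_0\le x'^i\le B_0$, and all calls after the first are at most $K$. The first deposit covers the refund, so \eqref{eq:self} holds.

\emph{Incentives.} Suppose that nobody has refused, and that the players other than $j$ will be honest and pay. We claim that at the start of a block following period $t$, player $j$'s best continuation payoff, in period-$t$ money, is $v^j\Gamma_{T-t}+x^j$, and that it is attained by being honest and paying. We show this even if $j$ is told the entire history preceding each block.

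Argue backwards. At the end of a block, in period $t'<T$, paying is worth $v^j\Gamma_{T-t'}+x'^j$. Refusing is worth at most $(m^j+\varepsilon)\Gamma_{T-t'}+C_0$, which is no more. At $t'=T$ the player receives $x'^j$. So, whatever $j$ does in the block, the best payoff from its start is the expectation of
\[
\sum_{l=1}^L\delta^lr^j_{t+l}+\delta^L\big(v^j\Gamma_{T-t-L}+x'^j\big)=v^j\Gamma_{T-t}+x^j+\Big[\sum_{l=1}^L\delta^l\big(r^j_{t+l}-v^j\big)+\hat D^j\Big],
\]
where $r^j_t=r^j(\omega_t,a_t)$. By \eqref{eq:hat} and (B1), honesty is optimal at every information set reached under honest play in the block, and the bracket then has mean zero. This proves the claim.

Paying the first call is worth $v^j\Gamma_{T-T_0}+W-B_0$. By \eqref{eq:eps}, this is at least the value of refusing once $\varepsilon\Gamma_{T-T_0}\ge B_0$, which holds for $\delta$ close to $1$ and $T$ large. Whatever is played in the first $T_0$ periods, $|\Gamma_T(U^j-v^j)|$ is then bounded independently of $\delta$ and $T$. Let $B$ be the larger of this bound and $B_0$.

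\emph{Sequential equilibrium.} Call an information set of player $j$ \emph{prescribed} if $j$ has never refused and either it is a payment decision, or it lies in a block in which $j$ has so far been honest. Let $\ell$ exceed the number of decisions along any play. For small $\eta>0$, fix behaviour at prescribed sets by giving each dishonest move probability $\eta$ and refusal probability $\eta^\ell$. At all other information sets, take an equilibrium of the agent normal form in which every move must have probability at least $\eta$. A limit point as $\eta\to0$ is a consistent assessment, with no profitable one-shot deviation at the sets that are not prescribed.

Consider a prescribed set of player $j$. Its nodes that follow a refusal have probability $O(\eta^\ell)$. Take such a node and replace every refusal by a payment. By (B2) and the full support of $\mu$, the result is a feasible node. It lies in the same information set, because payments are private and do not enter the formula for the calls. Its probability is at least a constant times $\eta^{\ell-1}$. So in the limit $j$ is sure that nobody has refused.

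If the set lies within a block, condition also on the entire history preceding that block. A dishonest move by another player in the block has probability $O(\eta)$. By (B2), what $j$ has observed in the block has probability bounded away from zero. The limit belief is therefore a mixture of beliefs that arise under honest play of the block.

Whatever $j$ does from here, the others remain at prescribed sets, so they are honest and pay. The incentive calculation above shows that $j$'s prescribed behaviour is optimal. In a finite game with perfect recall, a consistent assessment with no profitable one-shot deviation is a sequential equilibrium \citep{HJS}. This completes the proof.
\end{proof}

The intermediary never needs to hold more than $B_0$ for any player. Calls after the first only replace money that has been forfeited.

\subsection{A folk theorem with deposits}

\begin{corollary}\label{cor:folk}
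Assume (A1)--(A3) and $\cV^\circ\neq\varnothing$. As $\delta\to1$ and $T\to\infty$, at any relative speed, the set of sequential equilibrium payoffs of all deposit mechanisms converges to $\cV$ in the Hausdorff metric. So does the set of Nash equilibrium payoffs.
\end{corollary}

\begin{proof}
The polytope $\cV$ is the closure of $\cV^\circ$. Apply Theorem~\ref{thm:main} to each point of a finite net in $\cV^\circ$, and use Proposition~\ref{prop:upper} for the reverse inclusion.
\end{proof}

The largest limit surplus is thus the value of a linear program: maximise $\sum_ir^i(\xi)$ over $\xi\in\cM$ with $r(\xi)\ge m$. The program contains no term for forfeited deposits.

\begin{corollary}\label{cor:public}
Suppose that calls and payments are public. Then Theorem~\ref{thm:main} holds with Nash equilibrium in place of sequential equilibrium. In a repeated game it holds as stated if, in addition, each $v^i$ exceeds player $i$'s lowest stage-game Nash payoff.
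\end{corollary}

\begin{proof}
Payments occur only between blocks, and the incentive calculation allowed a player to know everything that precedes the current block. This gives the first claim. For the second, let a first refusal by $i$ cancel all calls and refunds and trigger permanent play of $i$'s worst stage-game equilibrium. This is sequentially rational. The proof applies with that payoff in place of $m^i$, and refusals are now observed rather than inferred.
\end{proof}

\section{Examples}\label{sec:examples}

All four examples are repeated games.

\subsection{Prisoner's dilemma with private signals}

Take any prisoner's dilemma, and let the intermediary observe nothing. Suppose only that each player's action affects the distribution of the opponent's signal, for at least one action of the opponent. With two actions, every disobedient deviation is then detectable. So (A3) is vacuous and $\cM=\Delta(A)$. The payoff of mutual cooperation is approached in long finite games with patient players, however weak the signals are and however they are correlated. The case of two public signals, as in \citet{RMM}, is included.

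\subsection{A seller and an unmonitored buyer}\label{ex:seller}

A seller chooses high or low effort, and a buyer chooses whether to trust the product:
\[
\begin{array}{c|cc}
&\text{trust}&\text{doubt}\\\hline
\text{high}&2,\,3&0,\,2\\
\text{low}&3,\,0&1,\,1
\end{array}
\]
A public signal is good with probability $3/4$ after high effort and $1/4$ after low effort. The buyer's choice leaves no trace. The set $\cM$ is given by
\[
\xi(\text{high},\text{trust})\ge\xi(\text{low},\text{trust}),\qquad\xi(\text{low},\text{doubt})\ge\xi(\text{high},\text{doubt}).
\]
Condition (A3) holds, $m=(1,1)$, and $(5/2,3/2)\in\cV$.

Independent draws from a fixed $\mu$ cannot replace the secret ledger here. Take $\delta=1$ and follow the seller's conditional expectation of $D^1$ through such a block, starting from zero. After a recommendation of high effort, obedience requires this expectation to be at least $2$ higher after the good signal than after the bad one. The good signal therefore raises it by at least $1/2$. After a recommendation of low effort, some signal does not lower it. Following these signals and averaging over recommendations shows that $D^1\ge L\mu(\text{high})/2$ on some record. An account that pays out no more than was paid in would thus lose at least $\mu(\text{high})/2$ per period on average. This is the moral-hazard loss of \citet{FL}, and the special periods remove it.

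\subsection{An anonymous culprit}\label{ex:anon}

Players 1 and 2 each cooperate or defect, and player 3 simultaneously blocks one of them. Player $i\in\{1,2\}$ receives $1$ from defecting unblocked, and $0$ otherwise. Player 3 receives $4$ if both cooperate, and $0$ otherwise. The only signal is public. It shows who was blocked and whether the first two actions agree. All disobedience is detectable and $m=0$, so deposits approach the efficient payoff $(0,0,4)$.

Now remove the deposits, but allow any mediator, any discount factor and any horizon, including an infinite one. Player $i\in\{1,2\}$ can switch the intended action with probability $1/2$ in each period, while behaving as if it had been played. The agreement signal then becomes pure noise, so player 3's actions have the same law whichever of the two does this. The two deviation payoffs therefore sum to $1/2$, and every Nash equilibrium has $v^1+v^2\ge1/2$. Joint cooperation occurs at most half of the time, and the total surplus is at most $5/2$. Deposits do better because both suspects can be charged, and a refusal to pay identifies the player who refuses.

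\subsection{An inspection game without the Slater condition}

A worker can work, feign work or shirk. An employer publicly rests or inspects. Inspection publicly reveals whether the worker shirked, but nothing distinguishes work from feigned work. The employer receives $1$ if the worker works, and $0$ otherwise. The worker's payoffs are
\[
\begin{array}{c|ccc}
&\text{work}&\text{feign}&\text{shirk}\\\hline
\text{rest}&2&2&3\\
\text{inspect}&0&1&1
\end{array}
\]
Listing the worker first, $m=(1,0)$. The profile (work, rest) belongs to $\cM$, so $(2,1)\in\cV$ and $\cV^\circ\ne\varnothing$. However, \eqref{eq:und} holds exactly in every Nash equilibrium of every deposit mechanism, and it gives (work, inspect) probability zero. The worker could then replace work by shirking without ever being seen. Hence the worker never works, and the employer's payoff is zero. Assumption (A3) cannot be dropped from Theorem~\ref{thm:main}.

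\section{Conclusion}\label{sec:conclusion}

An intermediary who can communicate privately with the players does not need to observe their actions in order to make deposits work. Under (A1)--(A3), and when $\cV$ has an interior, patient players in a long game are limited only by feasibility, by their correlated minmax values and by the deviations that leave no trace. The terminal date, the noise, the anonymity of deviations and the ban on transfers cost nothing further in the limit.

Several questions remain. The stake is independent of the horizon, but we have not tried to make it small, and our bound deteriorates as the target approaches the boundary of $\cV$. The result for stochastic games concerns patient players and does not cover absorbing states, so it settles only part of the conjecture of \citet{source}. Finally, when the Slater condition fails the limit set can be smaller than $\cV$, and we do not know its general form.

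\begin{thebibliography}{99}

\bibitem[Abreu et~al.(1991)]{AMP} Abreu, D., Milgrom, P., and Pearce, D. (1991). Information and timing in repeated partnerships. \emph{Econometrica}, 59:1713--1733.

\bibitem[Aoyagi(2005)]{Aoyagi} Aoyagi, M. (2005). Collusion through mediated communication in repeated games with imperfect private monitoring. \emph{Economic Theory}, 25:455--475.

\bibitem[Beno\^it and Krishna(1985)]{BK} Beno\^it, J.-P. and Krishna, V. (1985). Finitely repeated games. \emph{Econometrica}, 53:905--922.

\bibitem[Blackwell(1956)]{Blackwell} Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6:1--8.

\bibitem[Chan and Zhang(2016)]{CZ16} Chan, J. and Zhang, W. (2016). Approximate efficiency in repeated games with side-payments and correlated signals. \emph{Theoretical Economics}, 11:53--87.

\bibitem[Chan and Zhang(2023)]{CZ23} Chan, J. and Zhang, W. (2023). Self-evident events and the value of linking. \emph{Journal of Economic Theory}, article 105691.

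\bibitem[Compte(1998)]{Compte} Compte, O. (1998). Communication in repeated games with imperfect private monitoring. \emph{Econometrica}, 66:597--626.

\bibitem[Dutta(1995)]{Dutta} Dutta, P.~K. (1995). A folk theorem for stochastic games. \emph{Journal of Economic Theory}, 66:1--32.

\bibitem[Fudenberg and Levine(1994)]{FL} Fudenberg, D. and Levine, D.~K. (1994). Efficiency and observability with long-run and short-run players. \emph{Journal of Economic Theory}, 62:103--135.

\bibitem[Fudenberg et~al.(1994)]{FLM} Fudenberg, D., Levine, D.~K., and Maskin, E. (1994). The folk theorem with imperfect public information. \emph{Econometrica}, 62:997--1039.

\bibitem[Goldl\"ucke and Kranz(2012)]{GK} Goldl\"ucke, S. and Kranz, S. (2012). Infinitely repeated games with public monitoring and monetary transfers. \emph{Journal of Economic Theory}, 147:1191--1221.

\bibitem[Hendon et~al.(1996)]{HJS} Hendon, E., Jacobsen, H.~J., and Sloth, B. (1996). The one-shot-deviation principle for sequential rationality. \emph{Games and Economic Behavior}, 12:274--282.

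\bibitem[H\"orner and Renault(2023)]{HR} H\"orner, J. and Renault, J. (2023). A folk theorem for finitely repeated games with public monitoring. Working paper, Toulouse School of Economics.

\bibitem[H\"orner et~al.(2011)]{HSTV} H\"orner, J., Sugaya, T., Takahashi, S., and Vieille, N. (2011). Recursive methods in discounted stochastic games: An algorithm for $\delta\to1$ and a folk theorem. \emph{Econometrica}, 79:1277--1318.

\bibitem[Kandori and Matsushima(1998)]{KM} Kandori, M. and Matsushima, H. (1998). Private observation, communication and collusion. \emph{Econometrica}, 66:627--652.

\bibitem[Lehrer(1992)]{Lehrer} Lehrer, E. (1992). Correlated equilibria in two-player repeated games with nonobservable actions. \emph{Mathematics of Operations Research}, 17:175--199.

\bibitem[Li(2012)]{Li} Li, A. (2012). A folk theorem with virtually enforceable actions. Working paper, Stanford University.

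\bibitem[Myerson(1997)]{Myerson} Myerson, R.~B. (1997). Dual reduction and elementary games. \emph{Games and Economic Behavior}, 21:183--202.

\bibitem[Radner et~al.(1986)]{RMM} Radner, R., Myerson, R., and Maskin, E. (1986). An example of a repeated partnership game with discounting and with uniformly inefficient equilibria. \emph{Review of Economic Studies}, 53:59--69.

\bibitem[Rahman(2012)]{Rahman12} Rahman, D. (2012). But who will monitor the monitor? \emph{American Economic Review}, 102:2767--2797.

\bibitem[Rahman(2014)]{Rahman14} Rahman, D. (2014). The dilemma of the cypress and the oak tree. Working paper, University of Minnesota.

\bibitem[Renault and Tomala(2004)]{RT} Renault, J. and Tomala, T. (2004). Communication equilibrium payoffs in repeated games with imperfect monitoring. \emph{Games and Economic Behavior}, 49:313--344.

\bibitem[Salizzoni et~al.(2026)]{source} Salizzoni, G., Mergoni Cecchelli, D., Plumb, E., Kamgarpour, M., and Ashkenazi-Golan, G. (2026). Refundable deposits: How to restore cooperation in finitely repeated games. arXiv:2608.27536.

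\bibitem[Shapley(1953)]{Shapley} Shapley, L.~S. (1953). Stochastic games. \emph{Proceedings of the National Academy of Sciences}, 39:1095--1100.

\bibitem[Sugaya(2015)]{Sugaya} Sugaya, T. (2015). The characterization of the limit correlated equilibrium payoff set with general monitoring. Presentation, Institute for Mathematical Sciences, National University of Singapore.

\bibitem[Sugaya and Wolitzky(2017)]{SW} Sugaya, T. and Wolitzky, A. (2017). Bounding equilibrium payoffs in repeated games with private monitoring. \emph{Theoretical Economics}, 12:691--729.

\bibitem[Tomala(2009)]{Tomala} Tomala, T. (2009). Perfect communication equilibria in repeated games with imperfect monitoring. \emph{Games and Economic Behavior}, 67:682--694.

\bibitem[Vong(n.d.)]{Vong} Vong, A. (n.d.). Mediated repeated moral hazard. Working paper.

\end{thebibliography}

\section*{Acknowledgement of earlier ideas}

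Rewarding a successful player with secret permission to shirk, as the special periods of Proposition~\ref{prop:blocks} do, is an idea of \citet{Vong} for a worker facing a sequence of clients. Using secret recommendations to keep a score unpredictable, as in Lemma~\ref{lem:scores}, is in the spirit of \citet{Rahman14} and \citet{CZ23}.

\end{document}
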